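# A superpolynomial lower bound for fixed-step primal cone affine scaling and other weakly centered algorithms for linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study primal interior point steps that combine the affine scaling and centering directions. The first component has local length between $\alpha$ and a constant multiple of $\alpha$. The second has weight at most $\sigma$ in absolute value. For every large $k$ we construct one linear program of bit size $k^{O(1)}$ on which all such methods with $\sigma\le\alpha^2/k^{30}$ need more than $2^k$ iterations. This holds from the analytic center if $1/k\le\alpha\le1$, and from an explicit interior point if $2^{-k}\le\alpha\le1$. Consequently primal cone affine scaling, with aperture and step fraction in a fixed compact subset of $(0,1]$, can need $2^{\Omega(n^{1/46})}$ iterations from the analytic center, whereas its primal–dual analog needs $O(\sqrt nL)$. For $n^{-O(1)}\le\alpha\le1/(16\sqrt n)$ and arbitrary starting points, the centering weight needed for polynomiality is $\alpha^2$, up to a polylogarithmic factor.

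*Keywords:* Linear programming; Interior point algorithm; Cone affine scaling; Centering; Lower bound

## 1. Introduction

Dikin's affine scaling algorithm [7] repeatedly minimizes the objective over an ellipsoid inscribed in the feasible region. Padberg [18] proposed to minimize the true objective over the ball used in Karmarkar's algorithm [12]. In the original space this replaces Dikin's ellipsoid by the circular cone that it generates. The resulting *cone affine scaling* direction, and closely related ones, were studied by Goldfarb and Xiao [8], Gonzaga [9] and Jan and Fang [11]. Goldfarb and Xiao proved convergence under nondegeneracy, and obtained polynomiality for a modified algorithm.

Sturm and Zhang [21] moved the inscribed cone to the primal–dual space and obtained an $O(\sqrt nL)$ iteration bound. They observed that the cone adds a centering term to the affine scaling direction. Renegar and Sondjaja [20] reached the same bound with primal circumscribed cones, and Barnes, Chopra and Jensen [2] had earlier made affine scaling polynomial by inserting centering steps.

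The primal inscribed cone produces a centering term too. Indeed, most primal search directions are combinations of affine scaling and centering [5,10]. This leaves two questions. Is the original cone method polynomial? And how much centering does a primal method need?

The published negative results known to us do not answer these questions. Megiddo and Shub [15] showed that continuous affine scaling trajectories, started close to the boundary, can pass near all vertices of a Klee–Minty cube [13]. Mascarenhas [14] showed that affine scaling can fail with steps very close to the boundary, although it converges with step fractions up to $2/3$ [22]. Neither result allows centering. The exponential bounds of Allamigeon et al. [1] for path following use data of exponential bit size.

In this paper we prove a lower bound for a whole class of methods. The affine scaling component has local length of order $\alpha$, and the centering weight is at most $\alpha^2/k^{30}$ in absolute value. Within these limits both may be chosen adaptively. On one program of size $k^{O(1)}$, every such method needs more than $2^k$ iterations for $2^{-k}\le\alpha\le1$. For $\alpha\ge1/k$ this happens from the analytic center. The class contains Dikin's method with fixed radius. After adding fixed variables to the program, it also contains cone affine scaling with full steps or a fixed fraction of them. For short steps, a simple argument shows that the weight $8\alpha^2$ suffices for polynomiality. Rules that move a fixed fraction of the way to the boundary are not covered.

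The main difficulty is that a positive centering weight erases the influence of the starting point at a geometric rate. A bad start alone therefore cannot cause an exponentially long run. Our program makes the second order errors of the steps hold the iterates near a Klee–Minty type path, and it regulates these errors by feedback.

Several ingredients are borrowed. The use of the barrier gradient as a coordinate system goes back to Bayer and Lagarias [3]. Iterated absolute values are used as in [4,13], and repeated redundant constraints as in [6]. The examples of Powell [19] and Muramatsu [16] show that a curved boundary can attract discrete iterates.

We consider

$$(P)\qquad \min\{c^{\mathrm T}x\mid Ax=b,\ x\ge0\}$$

with $n$ variables, a positive feasible solution, a finite optimum and a nonconstant objective. The input length is $L$, and arithmetic is exact. We write $e$ for the all-one vector, $X=\mathrm{diag}(x)$, and $P$ for the orthogonal projection on $\mathrm{Ker}(AX)$. A superscript $+$ refers to the next iterate, and $y_+=\max\{y,0\}$.

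A constant $\Gamma\ge1$ is fixed throughout. The constants in $O(\cdot)$, $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\Gamma$, and $o(1)$ refers to $k\to\infty$.

Section 2 defines the class of methods. Section 3 gives the linear program, and Section 4 proves the lower bound. In Section 5 we compare it with polynomial methods.

## 2. Weakly centered steps

### 2.1. The class of methods

We consider steps

$$x^+=X(e+d),\qquad d=-\alpha_t\frac{PXc}{\|PXc\|}+\sigma_tPe. \tag{1}$$

**Definition 2.1.** An *$(\alpha,\sigma)$-sequence* is a sequence $x^0,x^1,\dots$ generated by (1) from a positive feasible point, with $\alpha\le\alpha_t\le\Gamma\alpha$ and $|\sigma_t|\le\sigma$ for all $t$.

Adding variables that are fixed by equations $x_i=1$ changes neither these sequences nor the analytic center. We call this *padding*.

### 2.2. The inscribed circular cone

For an aperture $\rho\in(0,1]$, the primal cone affine scaling direction $p$ solves

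$$\min\Big\{c^{\mathrm T}Xp\ \Big|\ AXp=0,\ \cos(e,e+p)\ge\sqrt{(n-\rho^2)/n}\Big\}. \tag{2}$$

The next iterate is $X(e+\tau p)$, where $\tau\in(0,1]$ is the step fraction. The largest inscribed circular cone corresponds to $\rho=1$.

**Lemma 2.1.** *Let a program with $n_0$ variables be padded to $n\ge10n_0$ variables. Then $p=-\alpha'PXc/\|PXc\|+\sigma'Pe$, with $\rho/2\le\alpha'\le3\rho$ and $|\sigma'|\le4\sqrt{n_0}/n$.*

**Proof.** After squaring, the cone constraint reads

$$\|p\|^2\le\rho^2+\frac{(\rho^2+e^{\mathrm T}p)^2}{n-\rho^2}.$$

On $\mathrm{Ker}(AX)$ we have $|e^{\mathrm T}p|\le\sqrt{n_0}\|p\|$. Hence the inequality defines an ellipsoid on which $\|p\|\le2\rho$ and $e^{\mathrm T}(e+p)>0$. The minimizer lies on its boundary, so $\|p\|\ge\rho$.

The optimality conditions say that $p-\sigma'Pe$ is a negative multiple of $PXc$, where $\sigma'=(\rho^2+e^{\mathrm T}p)/(n-\rho^2)$. Finally $|\sigma'|\le4\rho\sqrt{n_0}/n$ and $\|Pe\|\le\sqrt{n_0}$, so $\|\sigma'Pe\|\le0.4\rho$. □

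### 2.3. The effect of a step on the barrier gradient

Our example has the form

$$\max\{z\mid x_q(z,w)\ge0\text{ for all }q\},$$

with affine functions $x_q$. Constraint $q$ is repeated $Q\nu_q$ times, and we call $\nu_q$ its *weight*. Taking all slacks as variables gives a program $(P)$. Copies of a slack are always equal, so we identify them. Put

$$\|y\|_\nu^2=\sum_q\nu_qy_q^2,\qquad \beta=\frac{\alpha}{\sqrt Q},\qquad \varrho=\max\{\Delta z\mid\|X^{-1}\Delta x\|_\nu\le1\},$$

where $\Delta x$ is the change of the slacks along a direction $(\Delta z,\Delta w)$. We call $\|X^{-1}\Delta x\|_\nu$ the *norm* of the direction. For a step (1), define

$$\eta_q=\frac{d_q-\sigma_t}{1+\sigma_t},\qquad \pi_q=\frac{\eta_q^2}{x_q(1+\eta_q)}.$$

Thus $x_q^+=(1+\sigma_t)(1+\eta_q)x_q$.

**Lemma 2.2.** *Let $\sigma\le1/2$ and $\sigma(\sum_q\nu_q)^{1/2}\le\beta/2$. Then $\|\eta\|_\nu\lesssim\beta$ and $z^+-z\asymp\beta\varrho$. Every direction with $\Delta z=0$ satisfies*

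$$\sum_q\nu_q\eta_q\frac{\Delta x_q}{x_q}=0. \tag{3}$$

*Moreover, if $x^+>0$ then*

$$\frac{1+\sigma_t}{x_q^+}=\frac1{x_q}-\frac{\eta_q}{x_q}+\pi_q. \tag{4}$$

**Proof.** The affine scaling part of $d$ has $\nu$-norm $\alpha_t/\sqrt Q$ and increases $z$ by $\varrho\alpha_t/\sqrt Q$. Both $\sigma_tPe$ and $\sigma_te$ have $\nu$-norm at most $\beta/2$. This gives the first two claims.

If $\Delta z=0$, then $X^{-1}\Delta x$ lies in $\mathrm{Ker}(AX)$ and is orthogonal to $PXc$. It is therefore orthogonal to $d-\sigma_te$, which is (3). Equation (4) follows from $1/(1+\eta)=1-\eta+\eta^2/(1+\eta)$. □

So in directions that fix $z$, a step adds the second order terms $\pi_q$ to the gradient of $\sum\nu_q\log x_q$, and then divides it by $1+\sigma_t$.

We use two elementary facts repeatedly.

* **Counting.** If a sequence increases by at least $\gamma$ per step while in an interval $I$, and never decreases, then at most $1+|I|/\gamma$ of its terms lie in $I$.
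* **Tripling.** If a slack $x_q$ at least triples in $T$ steps and $T\sigma\le1/10$, then $\sum\eta_q\ge\log3-1/10$ over these steps. By the Cauchy–Schwarz inequality,

$$\sum\eta_q^2\gtrsim1/T. \tag{5}$$

## 3. The linear program

Let $k$ be a large integer, and put

$$N=2k,\quad M=\lceil N^{5/4}\rceil,\quad R=N^8,\quad Q=N^{26},\quad \varepsilon=N^{-10},\quad \delta=\frac{2^{-k}}{k+1}.$$

The variables are $z,u_1,\dots,u_N,\xi$, and $z$ is maximized. With $u_0=z$, define for $1\le j\le k$

$$\ell_j=2u_{j-1}-1,\qquad h_j=\varepsilon^{k+2-j},\qquad \kappa_j=2^j,$$

$$\ell_{k+j}=u_k-\frac j{k+1},\qquad h_{k+j}=\varepsilon,\qquad \kappa_{k+j}=2^k.$$

We use the scaled variables $w_0=\xi$ and $w_j=u_j/h_j$ for $1\le j\le N$.

### 3.1. The core

The $O(N^2)$ *core* constraints have weight 1. For $1\le i,j\le N$ and both signs, they are

$$f_j^\pm:=w_j\pm\ell_j/h_j\ge0, \tag{6}$$

$$f_j^\pm+\xi+\varepsilon w_i\ge0, \tag{7}$$

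$$\xi\ge0\quad(\text{listed }M\text{ times}). \tag{8}$$

The pair (6) says $u_j\ge|\ell_j|$. We call it *gate* $j$. Its member with the smaller slack is the *main facet*, and that slack is $s_j=w_j-|\ell_j|/h_j$. The redundant constraint (7) is a *pump* for gate $j$ with *driver* $i$.

Let $C_j$ be the set of the $2N+2$ constraints (6) and (7) with index $j$. All their slacks are at least $s_j$. For a core constraint $q$ put $a_{qj}=\partial x_q/\partial w_j$. Then $a_{q0}\in\{0,1\}$, and

$$|a_{qj}-\mathbf 1_{q\in C_j}|\le3\varepsilon\qquad(j\ge1). \tag{9}$$

Define also

$$v=h_1\Big(\sum_{j=1}^Nw_j+M\xi\Big).$$

Setting $\xi=0$ and all $s_j=0$ gives a piecewise linear path, parametrized by $z\in[0,1]$. We denote the values along it by $\bar u_j(z)$, $\bar\ell_j(z)$ and $\bar v(z)$, and we put $H=v-\bar v(z)$.

**Lemma 3.1.** (a) *All zeros of the $\bar\ell_j$ are multiples of $\delta$, and each multiple of $\delta$ in $(0,1)$ is a zero of exactly one $\bar\ell_j$. Each $\bar\ell_j$ has at most one zero in any interval $(l2^{-k},(l+1)2^{-k}]$ with $l$ an integer. The value $|\bar\ell_j(z)|$ is $\kappa_j$ times the distance from $z$ to the nearest zero of $\bar\ell_j$. The function $\bar v$ has Lipschitz constant $2+o(1)$.*

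(b) *If $z\in[0,1]$ and the core constraints hold, then*

$$|\ell_j-\bar\ell_j(z)|\le3\varepsilon h_j\max_ls_l,\qquad H=h_1\Big((1+o(1))\sum_js_j+M\xi\Big). \tag{10}$$

**Proof.** For $j\le k$, induction shows that $\bar u_j$ maps each dyadic interval of length $2^{-j}$ affinely onto $[0,1]$, and that adjacent pieces are mirror images. Hence the zeros of $\bar\ell_j$ are the odd multiples of $2^{-j}$. The $k$ multiples of $\delta$ inside a dyadic interval of length $2^{-k}$ are zeros of the last $k$ functions, one each. The slopes of $\bar\ell_j$ are $\pm\kappa_j$, and $\sum_j\kappa_jh_1/h_j=2+o(1)$. This proves (a).

For (b), let $E_j=|\ell_j-\bar\ell_j|/h_j$. Then $E_1=0$, and $E_j\le2\varepsilon(E_l+s_l)$ if $\ell_j$ depends on $u_l$. This gives the first estimate. The second follows from $(u_j-\bar u_j)/h_j=s_j+O(E_j)$. □

The idea is as follows. When $z$ passes a zero of $\bar\ell_i$, the variable $w_i$ dips and the pumps with driver $i$ move. Their second order terms push $\xi$ down, but only weakly, since (8) is repeated. They push $s_j$ down faster than $\xi$ if $s_j$ is comparable to $\xi$, and more slowly if $s_j$ is much smaller. So all $s_j$ stay within a polynomial factor of $\xi$, and the total push outweighs the centering.

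### 3.2. The starter

The remaining constraints lead from the analytic center to the path. Put $z_0=\frac12+\frac\delta4$, $z_1=z_0-\frac1{20}$ and $v_0=\bar v(z_0)=o(1)$. The *starter* constraints are

$$p_r:=v-v_0-3(z_0-z)-(z-z_1)^2+(z-z_1+r/R)^2\ge0\qquad(r=0,\dots,R), \tag{11}$$

each of weight $R^{-2}$, and

$$x_{\rm cap}:=v_0+1-v\ge0,\qquad z_0+\tfrac18-z\ge0, \tag{12}$$

each of weight $N^3$.

The *edges* (11) are affine, since the quadratic terms cancel. Together they say $v\ge\hat v(z)$, where $\hat v$ is convex and piecewise linear, has slopes in $[-5,-3]$, and satisfies $\hat v(z_0)=v_0$. By Lemma 3.1,

$$H\ge\tfrac12(z_0-z)_+,\qquad p_r\ge\tfrac12(z-z_0)_+. \tag{13}$$

Call the resulting program $(P_k)$. It has $O(N^{29})$ variables in standard form, hence at most $k^{30}$, and its bit size is $k^{O(1)}$. Its feasible region is bounded, and there $z_0-\frac13\le z\le z_0+\frac18$. The optimal value $z_0+\frac18$ is attained on the path.

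## 4. Complexity analysis

In this section we follow an $(\alpha,\sigma)$-sequence on $(P_k)$, where $2^{-k}\le\alpha\le1$ and $\sigma\le\alpha^2/k^{30}$. For large $k$,

$$\beta=\alpha N^{-13},\qquad \sigma\le\beta^2/N^3.$$

Lemma 2.2 applies. It gives $|\eta_q|\lesssim\beta R=\alpha N^{-5}$ for the edges, and $|\eta_q|\lesssim\beta$ otherwise. So every slack changes by a factor $1+o(1)$ per step, all iterates are interior, and $z$ increases.

### 4.1. Slacks and step lengths

Define

$$\lambda_j=\sum_{q\text{ in the core}}\frac{a_{qj}}{x_q}\quad(0\le j\le N),\qquad \mu=\frac M{\lambda_0},\qquad \omega_j=\mu\lambda_j\quad(1\le j\le N).$$

**Lemma 4.1.** *If all $\omega_j\in[\frac14,4N^2]$, then*

$$\sum_{q\in C_j}\frac1{x_q}\asymp\frac{\omega_j}\mu,\qquad \frac\mu{\omega_j}\lesssim s_j\lesssim N\mu,\qquad \xi\ge\mu,\qquad h_1\mu\le H\lesssim N^2h_1\mu.$$

**Proof.** Let $L_j$ be the first sum. By (9), $|\lambda_j-L_j|\le3\varepsilon\sum_lL_l$. Summing over $j$ gives $\sum_lL_l\lesssim N^3/\mu$, and then $L_j=(1+o(1))\lambda_j$. Next, $1/s_j\le L_j\le(2N+2)/s_j$ and $M/\xi\le\lambda_0\lesssim N^2/\xi$. The bounds on $H$ follow from (10). □

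Put $\mu_*=\varepsilon^{3k}$. An interior point is *regular* if all $\omega_j\in[\frac14,4N^2]$ and $\mu\le\mu_*$.

A *cell* is an interval $[z^*-\frac\delta2,z^*+\frac\delta2)$ with $z^*$ a multiple of $\delta$. For a point with $z$ in this cell, let $i$ be the gate with $\bar\ell_i(z^*)=0$, and put

$$y=\frac{\kappa_i(z-z^*)}{h_i\mu},\qquad \hat\varrho=\frac{\kappa_i\varrho}{h_i\mu},\qquad \theta=\frac1{\omega_i}.$$

We call the following core constraints *remote*: the non-main facets of the gates $j\ne i$, the pumps built on these facets, and the pumps whose driver is not $i$. Finally, let $J=[z_0+\frac\delta4,\,0.55]$.

**Lemma 4.2.** *At a regular point the following hold.*

(a) *Remote slacks are at least $\delta/2$. We have $s_j\asymp\mu/\omega_j$ and $\xi\asymp\mu$. Both $w_i$ and the slack of the non-main facet of gate $i$ are $\asymp\mu(\theta+|y|)$. Pumps with driver $i$ have slack $\gtrsim\mu(1+\varepsilon|y|)$, and those built on main facets have slack $\asymp\mu(1+\varepsilon|y|)$.*

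(b) *$\hat\varrho\lesssim\theta+|y|$. In particular $\varrho\lesssim\delta$.*

(c) *If $z\in J$, then $\hat\varrho\gtrsim(\theta+|y|)/N$. If in addition $|y|\le\varepsilon^{-2}$, then*

$$\hat\varrho\gtrsim\min\big\{\theta+|y|,\ (\varepsilon^{-1}+|y|)/\sqrt N\big\}.$$

(d) *If $z_0<z<z_0+\frac\delta4$, then $\varrho\gtrsim(z-z_0)/N$.*

**Proof.** (a) By Lemmas 3.1 and 4.1, $|\ell_j|\ge\kappa_j\delta/4$ for $j\ne i$. Also $|\ell_i|/h_i=\mu(|y|+O(\varepsilon N))$, where $\varepsilon N=o(\theta)$. Since $h_j\le\varepsilon$, the remote slacks are at least $\delta/2$. Their reciprocals therefore sum to $o(1/\mu)$.

Each $C_j$ has at most four non-remote members, so $s_j\asymp\mu/\omega_j$. There are $N+1\le M$ non-remote pumps, each with slack at least $\xi$, so $\xi\asymp\mu$. The other claims follow by substitution in (6) and (7).

(b) Along a direction of norm at most 1, each facet slack changes by at most its own value. Applying this to the main facets of the gates preceding $i$ gives $|\Delta\ell_i|=\kappa_i|\Delta z|+O(\varepsilon\mu h_i)$. Applying it to gate $i$ gives $2|\Delta\ell_i|/h_i\le f_i^++f_i^-\lesssim\mu(\theta+|y|)$.

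(c), (d) Take the direction with $\Delta z=1$ and $\Delta\xi=0$ that fixes the slacks of all main facets. It has $|\Delta u_j|=|\Delta\ell_j|=\kappa_j$ and $\Delta v=O(1)$. By (13), the starter contributes $O(N^{3/2}+1/(z-z_0))$ to its norm. On $J$ this is $O(1/\delta)$.

For $j\ne i$, the relative rates of change of $f_j^\pm$ and $w_j$ are $O(1/\delta)$. For $j=i$ they are $O(V)$, where

$$V=\frac{\kappa_i}{h_i\mu(\theta+|y|)}\gtrsim\frac1\delta.$$

Every core slack is a nonnegative combination of these quantities and $\xi$. So the core contributes $O(NV)$. This proves the first bound in (c). It also proves (d), because there $V\le1/|z-z^*|\le4/\delta$.

For the second bound in (c), multiply the direction by $h_i\mu/\kappa_i$. The non-main facet of gate $i$ and its pump with driver $i$ contribute $O(1/(\theta+|y|))$. The other $N$ non-remote pumps contribute $O(\sqrt N\varepsilon/(1+\varepsilon|y|))$. The remote and starter constraints contribute $O(N^22^k\mu/(h_1\delta))=o(\varepsilon^2)$. □

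### 4.2. The feedback

With $y$ and $\theta$ as above, put

$$\phi=\frac1{\theta+|y|},\qquad \chi=\frac\varepsilon{\sqrt{1+|y|}},\qquad \psi=\frac1{1+\varepsilon|y|}+\chi.$$

For a step, define the nonnegative quantities

$$G_j=\mu\sum_{q\in C_j}\pi_q\quad(j\ge1),\qquad G_0=\frac\mu M\sum_{q\text{ in (7), (8)}}\pi_q.$$

**Lemma 4.3.** *A step from a regular point with $z\in J$ satisfies*

$$\omega_j^+=\frac{\omega_j+g_j}{1+g_0},\qquad \mu^+=\frac{1+\sigma_t}{1+g_0}\,\mu, \tag{14}$$

*where $g_j=G_j+O(\varepsilon\sum_{l\ge1}G_l+\beta^2\chi)$ for $j\ge1$, and $g_0=G_0+O(\beta^2\chi/M)$. Moreover,*

$$G_j\lesssim\beta^2(\psi+\mathbf 1_{j=i}\,\phi)\quad(j\ge1),\qquad G_0\lesssim\beta^2\psi/M. \tag{15}$$

**Proof.** From $\mu(1+|y|)\lesssim1/h_1$ and $\mu\le\varepsilon^{3k}$ we get $\mu N^2/(\beta\delta)\lesssim\chi$. In particular, $\sum\mu/x_q\lesssim\chi$ over the remote constraints.

The starter constraints have slack $\gtrsim\delta$, total weight $O(N^3)$, and $w$-derivatives at most 1 in absolute value. So (3), applied along $w_j$, gives

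$$\mu\sum_{q\text{ in the core}}a_{qj}\frac{\eta_q}{x_q}=O(\beta^2\chi)\qquad(0\le j\le N). \tag{16}$$

Together with (4) and (9), this proves (14).

For $j\ge1$ let $T_j=\mu\sum_{q\in C_j}|\eta_q|/x_q$. By Lemma 4.2(a), its terms other than that of the main facet sum to $O(\beta(\psi+\mathbf 1_{j=i}\phi))$. Equations (9) and (16) bound the main term by the others, so

$$T_j\lesssim\beta(\psi+\mathbf 1_{j=i}\phi)+\varepsilon\sum_lT_l.$$

Summing gives $\sum_lT_l\lesssim\beta(N\psi+\phi)$. Since $\varepsilon\phi\lesssim\psi$, the last term of the display is $O(\beta\psi)$. Now $G_j\lesssim\beta T_j$ gives the first bound in (15).

The pumps contribute $O(\|\eta\|_\nu^2\psi)=O(\beta^2\psi)$ to $MG_0$. The $M$ constraints (8) share a value $\eta_0$, with $|\eta_0|\lesssim\beta/\sqrt M$. By (16) for $j=0$ and the Cauchy–Schwarz inequality, $\mu M|\eta_0|/\xi\lesssim\beta\sqrt N\psi$. So they contribute $O(\beta^2\psi\sqrt{N/M})$. □

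A *period* is an interval $[l2^{-k}+\frac\delta2,(l+1)2^{-k}+\frac\delta2)$ with $l$ an integer. It consists of $k+1$ cells, and each gate plays the role of $i$ in at most one of them.

An interior point is *ready* for a period if $z$ lies in the first $\delta/4$ of that period, all $\omega_j\in[\frac12,2N^2]$, and $\mu\le\mu_*^2$.

**Lemma 4.4.** *Suppose an iterate is ready for a period contained in $J$. Then the subsequent iterates in this period are regular, and the first iterate beyond it is ready for the next period.*

**Proof.** Put $D=\log(1/\mu)$. We first follow the sequence only while it stays in the period, and while $D$ and all $\omega_j$ stay within a factor 2 of their initial values. These iterates are regular. Up to constants, we may treat $\theta$ as fixed within a cell.

*Counting steps in a cell.* By Lemma 4.3, $\mu^+/\mu=1+O(\beta^2)$. By Lemmas 2.2 and 4.2(c), therefore,

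$$y^+-y\asymp\beta\hat\varrho.$$

Each dyadic range of $\theta+|y|$ thus contains $O(N/\beta)$ iterates, and the cell contains $O(ND/\beta)$ iterates. The second bound of Lemma 4.2(c) improves the count as follows.

* For $|y|\le1/(\varepsilon\sqrt N)$, each dyadic range contains $O(1/\beta)$ iterates.
* For $|y|\le\varepsilon^{-2}$, each dyadic range contains $O(\sqrt N/\beta)$ iterates.
* The whole region $|y|\le1/\varepsilon$ contains $O((\log N+\sqrt N)/\beta)$ iterates.

Summing geometric series over the cell, we obtain

$$\sum\phi\lesssim\frac{\omega_i}\beta,\qquad \sum\chi\lesssim\frac{\varepsilon N\log N}\beta,\qquad \sum\psi\lesssim\frac{\sqrt N}\beta.$$

*Upper bounds over the period.* Lemma 4.3 now gives, for $j\ge1$,

$$\sum G_j\lesssim\beta(N^{3/2}+\omega_j),\qquad \sum G_0\lesssim\beta N^{1/4},\qquad \sum|\sigma_t|\lesssim\frac{\beta D}N. \tag{17}$$

It also gives $\sum|g_j-G_j|\lesssim\varepsilon N^3\beta=o(\beta)$ for all $j\ge0$. By (14), $D$ and all $\omega_j$ change only by a factor $1+o(1)$. Hence the factor 2 restriction is never reached, and the sequence crosses the whole period. By Lemma 4.2(b), every step increases $z$ by $o(\delta)$.

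*Lower bounds over the period.* In a cell, consider the steps from the first iterate with $y\ge1/\varepsilon$ to the first with $y\ge C/\varepsilon$, where $C$ is a large constant. By Lemma 4.2(b), these two iterates have $y=(1+o(1))/\varepsilon$ and $y=(1+o(1))C/\varepsilon$. There are $O(\sqrt N/\beta)$ steps between them, during which no gate changes its main facet.

For each $j$, the pump with driver $i$ on the main facet of gate $j$ has slack $\asymp\mu(1+\varepsilon y)$. For $C$ large enough this slack at least triples, while remaining $O(\mu)$. By (5), $\sum\mu\pi_q\gtrsim\beta/\sqrt N$ for each of these $N$ pumps. Summing over the $k+1$ cells gives

$$\sum G_j\gtrsim\beta\sqrt N\quad(j\ge1),\qquad \sum G_0\gtrsim\frac{\beta N^{3/2}}M\asymp\beta N^{1/4}. \tag{18}$$

*Conclusion.* Over the period, $\log\omega_j$ changes by

$$\sum\log(1+g_j/\omega_j)-\sum\log(1+g_0).$$

By (17) and (18), the second sum is $\asymp\beta N^{1/4}$. If initially $\omega_j\le1$, the first sum is $\gtrsim\beta\sqrt N$, so $\omega_j$ increases. If initially $\omega_j\ge N^2$, the first sum is $O(\beta)$, so $\omega_j$ decreases. In all cases $\omega_j$ changes by a factor $1+o(1)$. It therefore ends in $[\frac12,2N^2]$.

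The change of $D$ is $\sum\log(1+g_0)+O(\beta D/N)$. If initially $\mu\ge\mu_*^4$, the error term is $O(\beta\log N)$, so $D$ increases. If initially $\mu<\mu_*^4$, it suffices that $D$ changes by a factor $1+o(1)$. In both cases $\mu\le\mu_*^2$ at the end. □

### 4.3. Leaving the analytic center

**Lemma 4.5.** *If $\alpha\ge1/k$ and $x^0$ is the analytic center, then some iterate is ready for the period that begins at $z_0+\frac\delta4$.*

**Proof.** Define

$$\Lambda=\frac1{h_1\mu},\qquad B=\frac1{R^2}\sum_r\frac1{p_r},\qquad S=\Lambda+B-\frac{N^3}{x_{\rm cap}}+N^3,\qquad \zeta=(z_0-z)_++\frac1S.$$

The derivative of $\sum\nu_q\log x_q$ along $\xi$ is $h_1M(S-N^3)$. The direction $\Delta w_j=1$, $\Delta\xi=-1/M$ fixes all starter slacks, and the derivative along it is $\lambda_j-\lambda_0/M$. So initially $S=N^3$ and all $\omega_j=1$.

At the analytic center, $\sum\nu_q\tilde x_q/x_q^0=\sum\nu_q=(2+o(1))N^3$ for every feasible $\tilde x$. Hence each slack in (12) is at least $\frac12-o(1)$ times its maximum. There are feasible points with $v=v_0$, and also with $z=z_0-0.3$ (take the point of the path and raise $\xi$). Therefore

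$$x^0_{\rm cap}\ge\tfrac12-o(1),\qquad z^0\le z_1-0.03.$$

We follow the sequence until $z\ge z_0+\frac\delta4$, but for at most $T=N^{10}/\beta$ steps.

*Step 1: invariants.* We show by induction that $\omega_j=1+o(1)$ and $S\ge N^3/2$. Suppose this holds up to the current iterate. Since $x_{\rm cap}\le1+o(1)$, we have $\Lambda+B\gtrsim S$. By Lemma 4.1, $1\le\Lambda H\lesssim N^2$. There are two cases.

* If $\Lambda\ge B$, then $\Lambda\gtrsim S$ and $H=O(1/N)$. By (13), $z\ge z_0-o(1)$. Hence $v\le v_0+\frac14+o(1)$.
* If $B>\Lambda$, then $\min_rp_r\lesssim1/S$, so $v\le\hat v(z)+O(1/S)$. This gives $H\lesssim\zeta$. As $\hat v$ is decreasing, $v$ exceeds its initial value by at most $o(1)$.

In both cases $x_{\rm cap}\ge1/3$. Using (13) for the upper bound on $\Lambda$, we conclude that

$$\Lambda+B\asymp S,\qquad 1/\zeta\lesssim\Lambda\lesssim N^2/\zeta. \tag{19}$$

All core slacks are $\gtrsim\mu$. So (3) and (4) give

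$$S^+=S+(1+o(1))\Pi+O(\beta^2S),\qquad \Pi:=R^{-2}\sum_{\text{edges}}\pi_q\ge0, \tag{20}$$

$$(1+\sigma_t)(\lambda_j-\lambda_0/M)^+=\lambda_j-\lambda_0/M+O(\beta^2/\mu).$$

Since $T\beta^2=o(1)$, $S$ never falls below $1-o(1)$ times an earlier value. By (19), all earlier values of $\Lambda$ are then $O(N^2\Lambda)$. Also $\mu^+\asymp\mu$. The second recursion now yields $|\omega_j^+-1|\lesssim T\beta^2N^2\le1/N$. This completes the induction.

We record two more estimates. Let $\sum'$ run over all edges except the one with the smallest slack. Equation (3) along $\xi$ gives $R^{-2}\sum_r\eta_r/p_r=O(\beta(N^{3/2}+\Lambda))$. We use this to bound the term of the smallest edge. As $|\eta_r|\lesssim\beta R$, we get

$$\Pi\lesssim\beta^2{\sum}'\frac1{p_r}+\beta^2R(N^{3/2}+\Lambda). \tag{21}$$

Next take the direction with $\Delta z=1$ and $\Delta u=0$, in which $\Delta\xi$ fixes the smallest edge slack, say that of edge $r_0$. Core slacks change by $O(1/h_1)$, so the core contributes $O(N\Lambda)$ to the norm. Thus

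$$\frac1\varrho\lesssim\frac{N^3}\zeta+\frac1{R^2}\Big({\sum}'\frac{(r-r_0)^2}{p_r^2}\Big)^{1/2}. \tag{22}$$

*Step 2: the range $z<z_1$.* Here $\zeta\asymp1$, $\Lambda\lesssim N^2$ and $B\asymp S$. Consider an interval between two consecutive points $z_1-r/R$, with midpoint $z^*$. By (12), steps in $z$ are $O(\beta)=o(1/R)$, so no interval is skipped. Let $S_0$ be the value of $S$ on entry. Put $Y=RS_0(z-z^*)$, so that $|Y|\le S_0/2$. We argue as long as $S\le2S_0$.

The slacks of the two edges belonging to the endpoints differ by $2|z-z^*|/R$. An edge at index distance $l\ge1$ from this pair has slack $\gtrsim l^2/R^2$. Since $B\asymp S$, the slacks of the pair are

$$\asymp\frac{1+Y_+}{R^2S}\qquad\text{and}\qquad\asymp\frac{1+(-Y)_+}{R^2S}.$$

Hence (21) and (22) give

$$\frac\Pi S\lesssim\frac{(\beta R)^2}{1+|Y|},\qquad Y^+-Y\gtrsim\beta R\min\Big\{1+|Y|,\frac S{N^3}\Big\}\gtrsim\beta R\max\Big\{1,\frac{1+|Y|}{N^3}\Big\}.$$

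So the interval contains $O(N^3\log S/(\beta R))$ iterates, and $\sum\Pi/S\lesssim\beta RN^3\le N^{-2}$ over it. In particular, $S\le2S_0$ throughout.

If the interval is crossed completely, the first slack of the pair triples while $Y$ passes from $O(1)$ to a larger constant. This takes $O(1/(\beta R))$ steps, so (5) gives $\sum\Pi/S\gtrsim\beta R$.

The number of intervals crossed is $\asymp R$, and $\beta R^2=\alpha N^3\ge N^2$. By (20), the sequence reaches $z\ge z_1$ after $O(N^9/\beta)$ steps, with

$$N^2\lesssim\log S\lesssim N^6. \tag{23}$$

*Step 3: the range $z_1\le z<z_0+\frac\delta4$.* Here $r_0=0$ and $p_r\ge r^2/R^2$. By (21), $\Pi\lesssim\beta^2RS$. Over $T$ steps this adds $O(N^5)$ to $\log S$, so (23) persists.

If $z\le z_0+1/S$, then (22) gives

$$\varrho\gtrsim(|z-z_0|+1/S)/N^3.$$

If $z\ge z_0$, then (19) and (23) give $\mu\lesssim1/(h_1S)=o(\mu_*^2)$. The point is then regular, and Lemma 4.2(d) gives the same bound on $\varrho$ for $z>z_0+1/S$. So this range takes $O(N^9/\beta)$ steps as well.

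Thus $z\ge z_0+\frac\delta4$ is reached in fewer than $T$ steps. At that iterate $\omega_j=1+o(1)$ and $\mu=o(\mu_*^2)$. The preceding iterate is therefore regular, and by Lemma 4.2(b) the last step increases $z$ by $o(\delta)$. □

The analytic center need not be rational. The proof also applies to any feasible $x^0$ within componentwise relative error $N^{-3}$ of it. In that case $S=(1+o(1))N^3$ initially, and the initial error adds $O(1/N)$ to $|\omega_j-1|$.

### 4.4. The lower bound

**Theorem 4.1.** *Fix $\Gamma\ge1$ and let $k$ be sufficiently large. The program $(P_k)$ has at most $k^{30}$ variables, bit size $k^{O(1)}$, and a bounded feasible region on which the objective varies by less than $1/2$. It has an interior point $\hat x$ of bit size $k^{O(1)}$ with the following property. Let $\sigma\le\alpha^2/k^{30}$, and assume that*

(i) *$2^{-k}\le\alpha\le1$ and $x^0=\hat x$, or*

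(ii) *$1/k\le\alpha\le1$ and $x^0$ is the analytic center.*

*Then in every $(\alpha,\sigma)$-sequence, $c^{\mathrm T}x^t$ exceeds the optimal value by at least $1/10$ for all $t\le2^k$.*

**Proof.** Define $\hat x$ by $z=z_0+\frac\delta4$ and $s_1=\dots=s_N=\xi=\mu_*^3$. By Lemma 3.1 and (13), this point is interior, and all pumps and non-main facets have slack at least $\delta/2$. Hence $\lambda_j=(1+o(1))/\xi$ for $j\ge1$, and $\lambda_0=(1+o(1))M/\xi$. So $\hat x$ is ready for the period that begins at $z_0+\frac\delta4$. In case (ii), Lemma 4.5 provides an iterate that is ready for the same period.

From there on, Lemma 4.4 applies to one period after another, as long as they lie in $J$. Each of these steps increases $z$ by $o(\delta)$, and $2^k\delta=o(1)$. Thus $z\le z_0+o(1)$ for $t\le2^k$, while the optimal value is $z_0+\frac18$. □

**Corollary 4.1.** *Fix $\vartheta\in(0,1]$. For every sufficiently large $n$ there is a linear program with $n$ variables and $L=n^{O(1)}$ with the following property. Primal cone affine scaling, started at the analytic center with any apertures and step fractions $\rho_t,\tau_t\in[\vartheta,1]$, still has objective error at least $1/10$ after $2^{\lfloor n^{1/46}\rfloor}$ iterations.*

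**Proof.** Take $k=\lfloor n^{1/46}\rfloor$ and pad $(P_k)$ to $n$ variables. By Lemma 2.1, the iterates form an $(\alpha,\sigma)$-sequence with $\alpha=\vartheta^2/2$, $\Gamma=6/\vartheta^2$ and $\sigma=4k^{-31}$. For large $k$, Theorem 4.1(ii) applies. □

## 5. Comparisons

We first check that the scale $\alpha^2$ in Theorem 4.1 is the right one. The argument uses the quantity $\sum_ix_i^*/x_i$, which is familiar from projective methods; see, e.g., [17].

**Proposition 5.1.** *Let $\alpha_t=\alpha$ and $\sigma_t=\sigma$ in (1), where $0<8\alpha^2\le\sigma\le\alpha/(2\sqrt n)$. From any interior starting point, whose size is counted in $L$, the objective error falls below $2^{-2L}$ in $O(L/\sigma)$ iterations.*

**Proof.** The assumptions give $\alpha\le1/(16\sqrt n)$ and $\|d\|\le3\alpha/2<0.1$. So all iterates are interior. Let $x^*$ be an optimal vertex, and put

$$W=e^{\mathrm T}X^{-1}x^*,\qquad \gamma=\frac{c^{\mathrm T}(x-x^*)}{\|PXc\|}.$$

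Since $X^{-1}x^*-e\in\mathrm{Ker}(AX)$, we have

$$(X^{-1}x^*)^{\mathrm T}d\ge\alpha(\gamma-\sqrt n)+\sigma(W-n).$$

Also $1/(1+d_i)\le1-d_i+4\alpha^2$. Therefore

$$W^+\le(1-\sigma/2)W-\alpha\gamma+\tfrac32\alpha\sqrt n.$$

After $O(L/\sigma)$ steps, $W\le4\alpha\sqrt n/\sigma$. Summing the inequality over the next $T\ge1/\sigma$ steps gives $\sum\gamma\le6\sqrt nT$, and hence $\sum1/\gamma\ge T/(6\sqrt n)$.

A step multiplies the objective error by at most $1-\alpha/(2\gamma)$. So these $T$ steps multiply it by at most $\exp(-\alpha T/(12\sqrt n))\le\exp(-\sigma T/6)$. □

**Corollary 5.1.** *Let $\alpha=\alpha(n)$ satisfy $n^{-O(1)}\le\alpha\le1/(16\sqrt n)$, and allow arbitrary interior starting points as part of the input. With $\alpha_t=\alpha$ and $\sigma_t=8\alpha^2$, method (1) has a polynomial iteration bound. No rule with $\alpha\le\alpha_t\le\Gamma\alpha$ and $|\sigma_t|\le\alpha^2/(\log n)^{31}$ has one.*

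**Proof.** The first claim is Proposition 5.1. For the second, take $k=\lfloor(\log n)^{31/30}\rfloor$, pad $(P_k)$ to $n$ variables, and apply Theorem 4.1(i). The input length is polynomial in $n$, and $2^k$ is not. □

Next we compare the primal and primal–dual cone methods. At the analytic center $x^0$, the vector $(X^0)^{-1}e$ lies in $\mathrm{Range}(A^{\mathrm T})$. Hence $s^0=c+K(X^0)^{-1}e$ is a feasible dual slack for large $K$, and $X^0s^0=Ke+X^0c$. For a suitable $K=2^{O(L)}$, the pair $(x^0,s^0)$ lies in the neighbourhood used by Sturm and Zhang and has duality gap $2^{O(L)}$. From such a pair, their algorithm reduces the gap below $2^{-2L}$ in $O(\sqrt nL)$ iterations [21, Theorem 4.1].

On the programs of Corollary 4.1, the primal–dual method is therefore polynomial from the very point at which the primal method needs $2^{\Omega(n^{1/46})}$ iterations. Replacing the ellipsoid by an inscribed cone does not by itself give polynomiality.

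We have not tried to optimize the exponents. The proof uses the assumption that the lengths $\alpha_t$ stay within a constant factor of each other. It does not decide the complexity of cone affine scaling with steps a fixed fraction of the way to the boundary. It also leaves a polylogarithmic gap in Corollary 5.1.
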